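# Every Log-Linear Dependency Structure Can Be Learned in χ²-Divergence at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency structures are imposed on multimodal data in the hope that the required sample size drops to the number of parameters. Recent work measures this gain by the χ²-divergence with the true distribution in the denominator, for one conditional independence structure. Under this loss a single overestimated cell can be fatal, and maximum likelihood can be exponentially suboptimal. We prove that every log-linear model (exponential family) of dimension $d$ admits an estimator with expected loss $O(d\log^4 n/n)$ from $n$ samples. The constant is universal, and no assumption is made on the parameters, features, moments or sample space. The estimator turns the problem into a censored linear regression with a known noise law, which allows its bias to be removed exactly. We then determine, up to logarithmic factors, the minimax loss for every collection of candidate graphical structures of bounded interaction order. It is governed by the total size of all interactions that occur in any candidate. For example, a tree on $k$ modalities needs about $k$ samples if it is known and about $k^2$ if it is not.

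## 1 Introduction

A dependency structure among modalities replaces a very large joint distribution by a model with few parameters. The paper *A Mathematical Framework for Characterizing Dependency Structures in Multimodal* (cited as CODES) asks what this is worth with $n$ training samples. It mixes the empirical distribution with the Markov estimate for $X_1-Y-X_2$, and evaluates the mixture by its expected χ²-divergence from the truth. The resulting formula identifies task complexity with a parameter count. However, its optimal weight depends on the unknown distribution, and other structures are left open.

There are good reasons to doubt that the parameter count gives the sample complexity in general. The loss divides by the true probability, so it exponentiates errors in log-probabilities, including on cells that are never observed. Even in a well-conditioned model, a parameter error of $\sqrt{d/n}$ and features of norm $\sqrt d$ directly control a log-probability only when $n\gtrsim d^2$. Moreover, if the two arguments of the divergence are exchanged, Bayesian networks of in-degree one already need exponentially many samples (Arora et al., 2023).

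In this paper, we show that the parameter count is nevertheless sufficient, up to logarithmic factors, for every log-linear model. The main contributions are as follows:

- We prove the bound $Cd\log^4n/n$ for all exponential families, discrete or continuous. It covers all discrete Markov random fields and Bayesian networks, with arbitrary interaction strengths and with zeros. To our knowledge, rates of this generality were known only for bounded losses such as total variation and Hellinger distance.
- We give an estimator that works at $n\approx d$ without any expansion of the likelihood. On finite alphabets, it also has the property that the fourth moment of the ratio of estimated to true probability is bounded at every cell.
- We characterize the minimax loss when the structure is unknown. Uncertainty about the structure costs as much as including all candidate interactions at once.

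The proofs are given in the supplementary material.

## 2 Problem Formulation and Analysis

In this section, we define the loss and state the results, first for a known structure and then for an unknown one.

**Notation:** We observe $n\ge2$ i.i.d. samples from a distribution $P$ on $\mathcal X$. A point $x$ collects all modalities and the label. We write $a_+=\max(a,0)$, $a_-=(-a)_+$ and $L=\log n$. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Definition 1.** *For a nonnegative function $\tilde P$ on a finite set $\mathcal X$, let*
$$\chi^2(P,\tilde P)=\sum_x\frac{(P(x)-\tilde P(x))^2}{P(x)},$$
*where $0/0=0$ and $a/0=\infty$ for $a>0$. On general spaces we use densities and integrals. The testing loss of an estimator is $\mathbb E\chi^2(P,\tilde P)$. The minimax testing loss over a class $\mathcal P$ is denoted by $\mathcal L_n^*(\mathcal P)$.*

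We do not require the total mass $Z$ of $\tilde P$ to be one. Since $\chi^2=\mathrm{Var}_P(\tilde P/P)+(Z-1)^2$, normalizing costs a factor of at most 4 when $Z\ge1/2$. The probability that $Z<1/2$ is at most four times the testing loss.

**Definition 2.** *Let $\mu$ be a σ-finite measure, and let $V$ be a $d$-dimensional space of real measurable functions containing the constants. The log-linear model of dimension $d$ consists of all probability distributions $e^g\mu$ with $g\in V$.*

### 2.1 Known Dependency Structure

**Theorem 3.** *For every log-linear model of dimension $d$ there is an estimator $\tilde P$ such that, for every $P$ in the model,*
$$\mathbb E\chi^2(P,\tilde P)\le C\,\frac{d\log^4n}{n}.$$
*If $\mathcal X$ is finite, this holds on the closure of the model, and in addition $\mathbb E\tilde P(x)^4\le CP(x)^4$ for every $x$.*

The order $d/n$ cannot be improved, by the case $k=1$ of Theorem 5 below.

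### 2.2 Unknown Dependency Structure

Consider $k$ variables, one of which may be the label, with finite alphabet sizes $q_v\ge2$.

**Definition 4.** *Let $\Delta$ be a family of nonempty subsets of $[k]$. A class $\mathcal P$ has interactions $\Delta$ if:*

1. *every $P\in\mathcal P$ is a product $\prod_{S\in\Delta}\phi_S(x_S)$ of nonnegative factors;*
2. *every $S\in\Delta$ contains a $v$ such that $\mathcal P$ includes all distributions of the form $P(x_v\mid x_{S\setminus v})\prod_{v'\ne v}P_{v'}(x_{v'})$.*

*Its table size is $N=\sum_{S\in\Delta}\prod_{v\in S}q_v$.*

Every union of graphical factorization models is of this form. For undirected candidates, $\Delta$ collects their maximal cliques. For directed candidates, it collects the sets formed by a vertex and its parents.

**Theorem 5.** *Let $\mathcal P$ have interactions $\Delta$, all of size at most $r$. Then, with $c_r>0$ depending only on $r$,*
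$$\frac{c_r}{\log^rN}\min\Big\{1,\frac Nn\Big\}\le\mathcal L_n^*(\mathcal P)\le C\,\frac{N\log^4n}{n}.$$
*There is a single product distribution at which the lower bound holds for every estimator whose divergence is finite with probability at least $1/2$ under each $P\in\mathcal P$. The factor $\log^rN$ can be omitted if $\Delta$ is a single set, or if the alphabets have equal size and $\Delta$ contains all $r$-subsets, where $r\le k$.*

**Corollary 6.** *Consider Bayesian networks on $k\ge r$ variables with alphabet size $q$ and in-degree at most $r-1$. If the graph is known, then $\mathcal L_n^*\le Ckq^r\log^4n/n$. If it is unknown, then*
$$c_r\min\{1,(kq)^r/n\}\le\mathcal L_n^*\le C(kq)^r\log^4n/n.$$

Two special cases connect these results to the estimators of CODES.

*Case 1: conditional independence is known to hold.* Take $k$ uniform binary modalities, independent given a binary label, and let one label have probability $1/n$. With probability at least $1/e$, that label occurs exactly once. The Markov estimate, which is the maximum likelihood estimate, then puts mass $1/n$ on a cell of probability $2^{-k}/n$. So does every mixture of it with the empirical distribution. Their testing loss is at least $c2^k/n$, whereas Theorem 3 gives $Ck\log^4n/n$.

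*Case 2: conditional independence is only a candidate.* On the model $X_1-Y-X_2$, Theorem 3 gives a loss of order $|\mathcal Y|(|\mathcal X_1|+|\mathcal X_2|)/n$, up to logarithms. By Theorem 5, an estimator whose loss is finite for all distributions pays $c\min\{1,|\mathcal X_1||\mathcal X_2||\mathcal Y|/n\}$ at some product distribution. This applies to every data-driven choice of the mixing weight.

## 3 Algorithm with Calibrated Arrival Times

In this section, we construct the estimator of Theorem 3 for finite $\mathcal X$ and positive $\mu$. General spaces are treated in Appendix D. We assume $n\ge C_0dL^4$ for a large constant $C_0$, since otherwise $\tilde P=0$ suffices. In particular, $n$ is large. Set
$$A=6e^4,\qquad T=\lceil7(A+1)L\rceil+2,\qquad m=\lfloor n/(e^{15}T)\rfloor,\qquad \ell=c_0/L^2,$$
where the small constant $c_0$ is fixed in Appendix B. Each step uses fresh samples.

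### 3.1 Representation in Location Form

Let $Q$ be a pilot estimate in the model, and let $f=\log(P/Q)\in V$. For $\Omega\subseteq\mathcal X$, put $\nu=mQ\mathbf 1_\Omega$.

Draw a Poisson number of samples with mean $e^{13}m$, and keep those in $\Omega$. Give each one a mark $y_i$, equal to 13 minus an independent standard exponential variable. This is a logarithmic arrival time. The pairs $(x_i,y_i)$ form a Poisson process with intensity $\nu(x)e^{f(x)+y}dy$ on $y\le13$.

For the analysis only, extend this process independently to $y>13$, and call the added points *hidden*. Then
$$y_i=u_i-f(x_i),$$
where $U=\{(x_i,u_i)\}$ is a Poisson process with the **known** intensity $\nu(x)e^u\,du$ on $\Omega\times\mathbb R$.

This is a linear regression. Without censoring, the error of any regression-equivariant estimator would have a law that does not depend on $f$, so its bias could be removed exactly. Censoring matters where $Q$ greatly exceeds $P$. The algorithm finds and discards these cells over $T$ rounds.

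### 3.2 The Proposed Algorithm

**Pilot.** A *halfspace* is a set $\{g>0\}$ with $g\in V$. Halfspaces have VC dimension at most $d$. We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. If $R_j$ is the empirical measure of $j\le n$ i.i.d. draws from $R$, then with probability at least $1-n^{-5}$,
$$\big|\sqrt{R_j(B)}-\sqrt{R(B)}\big|\le C_1\sqrt{dL/j}\quad\text{for all halfspaces }B.\tag{1}$$
Given $m$ samples, choose $Q$ in the model so that (1) holds with $Q$ in place of $R$. If there is no such $Q$, choose any member of the model. The pilot is *accurate* if (1) also holds with $R=P$.

**Localization.** Draw $X_1,\dots,X_m$ from $P$ and $X_1',\dots,X_m'$ from $Q$, and put
$$\Lambda(g)=\sum_ig(X_i)_-+\sum_ig(X_i')_+ .$$
Keep the points $x$ that satisfy $|g(x)|\le10\Lambda(g)$ for all $g\in V$. Let $\Omega_0$ be the intersection of 60 independent copies of this set.

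From now on, functions in $V$ are restricted to $\Omega_0$, and $\|\cdot\|_\infty$ is the maximum norm there. By John's theorem, we can fix an inner product $\langle\cdot,\cdot\rangle_0$ with
$$n^{-5}\|g\|_\infty\le\|g\|_0\le n^{-4}\|g\|_\infty.\tag{2}$$

**Trimming.** For $\Omega\subseteq\Omega_0$, define
$$\|g\|_\nu^2=\sum_x\nu(x)g(x)^2+\|g\|_0^2,\qquad\kappa(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_\nu^2}.$$
Taking a trace gives $\sum\nu\kappa\le d$. Call $\Omega$ *balanced* if $\kappa\le\ell$ on $\Omega$. The operation Trim deletes points with $\kappa(x)>\ell$ one at a time, recomputing $\kappa$, until the set is balanced.

**Calibration.** Let $\psi(s)=\min\{6,(3-s)_+\}$ and $\Psi(s)=\int_s^\infty\psi$. For a function $g$, write $g_i=g(x_i)$. In the next lemma, $w$ is the error of an ideal uncensored estimator, and $b$ is the right-hand side that centers it.

**Lemma 7.** *For balanced $\Omega$, there are a linear functional $b$ on $V$, a $V$-valued function $w=w(U)$, and an event $\mathcal G$ with $\Pr(\mathcal G^c)\le n^{-40}$. None of them depends on $f$. They satisfy $|b(g)|\le Cn\|g\|_\infty$, $\mathbb E\|w\|_\nu^2\le Cd$, and*
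$$\Pr(|w(x)|>s)\le Ce^{-cs/\sqrt{\kappa(x)}}\le Cn^{-100s}\qquad(x\in\Omega,\ s>0).\tag{3}$$
*On $\mathcal G$, for all $g\in V$ and all $i$,*
$$\sum_i\psi(u_i+w_i)g_i=b(g)+\langle w,g\rangle_0,\tag{4}$$
$$|w_i|\le1+(u_i-4)_+,\tag{5}$$
$$\sum_{|u_i|\le1}g_i^2+\|g\|_0^2\ge\tfrac12\|g\|_\nu^2,\qquad\sum_{u_i\le4}g_i^2\le C\|g\|_\nu^2.\tag{6}$$

Each round estimates $f$ by the unique minimizer $h\in V$ of
$$J(h)=b(h)+\tfrac12\|h\|_0^2+\sum_{i\text{ observed}}\Psi(y_i+h_i)+A\sum_x\nu(x)(h(x)+8)_-.\tag{7}$$
We say that $h$ *passes* if $\sum_{x:h(x)\le-8}\nu(x)e^{-h(x)}\le n^{-2}$.

---

**Algorithm 1** Estimation by calibrated arrival times

1. Compute $Q$ and $\Omega_0$, and set $\Omega_1\leftarrow\mathrm{Trim}(\Omega_0)$.
2. **For** $t=1,\dots,T$:
   - obtain $b$ from Lemma 7 for $\Omega_t$, and draw a marked batch;
   - let $h_t$ minimize (7);
   - set $\Omega_{t+1}\leftarrow\mathrm{Trim}(\{x\in\Omega_t:h_t(x)\ge-3\})$.
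3. **If** $h_T$ passes and at most $n$ samples were needed, **return** $\tilde P=Q\,e^{\min(h_T,1)}\mathbf 1_{\Omega_T}$. **Otherwise return** $0$.

---

We measure progress by the overestimation that remains on $\Omega$:
$$\Phi(\Omega)=m\sum_{x\in\Omega}Q(x)(f(x)+7)_-.$$

**Proposition 8.** *Condition on everything before round $t$, and suppose $\|f\|_\infty\le n$. Let $\nu$ and $w_t$ be the measure and the ideal error for that round.*

1. *$\mathbb E\Phi(\Omega_{t+1})\le\frac A{A+1}\Phi(\Omega_t)+n^{-5}$.*
2. *If the pilot is accurate, then $\mathbb E\,\nu\{h_t<-3\}\le CdL^2$.*
3. *With probability at least $1-Cn^2\Phi(\Omega_t)-n^{-5}$, we have $|h_t-f-w_t|\le1/n$ throughout $\Omega_t$.*
4. *For every $x\in\Omega_t$, $\mathbb E\big[e^{4(h_t(x)-f(x))}\mathbf 1\{h_t\text{ passes}\}\big]\le C$.*

Thus overestimation decays geometrically at a small cost in mass, and the last rounds reproduce the ideal estimator. Part 4 controls the loss even when this process fails.

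## 4 Related Work

We review earlier results on the problem, and then the sources of our techniques.

**Learning Structured Distributions.** Shrinking a contingency table toward a structured fit goes back at least to Fienberg & Holland (1973). Minimum distance estimators (Yatracos, 1985) and ρ-estimators (Baraud et al., 2017) give distribution-free rates for exponential families in total variation and Hellinger distance. See Devroye et al. (2020) for graphical models. Such bounds do not imply that the χ²-divergence is even finite.

In total variation, binary Bayesian networks of constant in-degree can be learned from nearly linearly many samples even when the graph is unknown (Canonne et al., 2017). Corollary 6 shows that the present loss behaves differently. With the estimate in the denominator, Arora et al. (2023) obtain a χ² guarantee on a large subset of the domain, for a known graph, with sample size nearly quadratic in $k$.

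**Likelihood Methods in High Dimension.** The normal approximations of Portnoy (1988) require $d^2/n\to0$. The finite-sample theories of Kakade et al. (2010) and Spokoiny (2012) impose moment or local smoothness conditions. Sur & Candès (2019) correct the bias of logistic regression at $n\asymp d$ for Gaussian designs. Theorem 3 needs no such conditions.

Several ingredients of our proof are classical. These are the location form of logarithmic waiting times, regression M-estimation (Huber, 1973), and bias reduction by adjusting the score (Firth, 1993). That suitable estimating equations can ignore censoring is an idea of Powell (1984). Trim is a regularized form of the outlier removal of Dunagan & Vempala (2004). The lower bound follows the logic of learning without false positives (Natarajan, 1987).

## 5 Discussion

Under the χ² testing loss, a sample size nearly linear in the number of parameters suffices for every log-linear dependency structure. When several structures of bounded order are possible, the relevant count is that of all their interactions together.

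**Limitations and Future Work.** Our results concern sample size. Algorithm 1 sums over the sample space and has large constants, and we do not claim that it is efficient. We do not know whether any logarithmic factor is necessary in Theorem 3. We also assume that the truth belongs to one of the candidate models, and leave the effect of misspecification open.

# Supplementary Material

We analyze Algorithm 1 on an infinite supply of samples, and impose the budget $n$ only in its last step.

## A Pilot, Localization and Trimming

**Lemma 9.** *An accurate pilot satisfies*
$$m\sum_x(P+Q)(x)\min\{f(x)^2,1\}\le CdL^2.\tag{8}$$

*Proof.* By the triangle inequality,
$$\big|\sqrt{P(B)}-\sqrt{Q(B)}\big|\le2C_1\sqrt{dL/m}\quad\text{for all halfspaces }B.\tag{9}$$
On $\{f>s\}$ we have $Q\le e^{-s}P$, and on $\{f<-s\}$ we have $P\le e^{-s}Q$. Both sets are halfspaces. Hence $(P+Q)(|f|>s)\le CdL/(ms^2)$ for $0<s\le1$. Integrate against $2s\,ds$, using the trivial bound 2 for $s<m^{-1/2}$. ∎

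**Lemma 10.** *Given any pilot, $\Pr(\|f\|_\infty>s)\le e^{n-6s}$. Given an accurate pilot, $\mathbb E\,mQ(\Omega_0^c)\le CdL^2$.*

*Proof.* We have $\mathbb E_Pe^{f_-}\le2$ and $\mathbb E_Qe^{f_+}\le2$, so $\mathbb Ee^{\Lambda(f)}\le4^m$. If $\|f\|_\infty>s$, then $\Lambda(f)>s/10$ in all 60 copies. This has probability at most $4^{60m}e^{-6s}\le e^{n-6s}$.

For the second claim, consider one copy. Add a draw $X'_{m+1}\sim Q$, and let $\Lambda'$ be $\Lambda$ with this draw included. Call $j\le m+1$ *bad* if some $g$ has $-g(X_j')>10\Lambda'(g)$. Let $K$ be the number of bad indices. A negative value at $X'_{m+1}$ contributes nothing to $\Lambda'$, so exchangeability gives
$$\mathbb E\,Q\{x:-g(x)>10\Lambda(g)\text{ for some }g\}=\frac{\mathbb EK}{m+1}.$$

For each bad $j$, rescale a witness $g^{(j)}$ so that $\Lambda'(g^{(j)})\le1$ and $g^{(j)}(X_j')<-10$. Let $\bar g$ be the sum of the witnesses. Since $\sum_j\sum_lg^{(l)}(X_j')_+\le K$, at least $K/2$ bad indices satisfy $\bar g(X_j')<-8$. Since $\sum_i\bar g(X_i)_-\le K$, at most $K/8$ of the $X_i$ satisfy $\bar g(X_i)<-8$.

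Apply (1) to both samples, and (9) to the halfspace $\{\bar g<-8\}$. With probability at least $1-2n^{-5}$,
$$\sqrt{K/(4m)}-\sqrt{K/(8m)}\le C\sqrt{dL/m}.$$
Therefore $\mathbb EK\le CdL$.

By symmetry, the set where $g(x)>10\Lambda(g)$ for some $g$ has expected $P$-mass at most $CdL/m$. Every set $B$ satisfies $Q(B)\le eP(B)+Q(f<-1)$, so (8) finishes the proof. ∎

**Lemma 11.** *All calls to Trim together delete $mQ$-mass at most $11dL/\ell$.*

*Proof.* By (2), the determinant of $\|\cdot\|_\nu^2$ relative to $\|\cdot\|_0^2$ lies in $[1,n^{11d}]$. It never increases when points are removed. Trimming $x$ multiplies it by $1-\nu(x)\kappa(x)\le e^{-\ell\nu(x)}$. ∎

## B Proof of Lemma 7

Let $H(s)=\min\{s^2,|s|\}$. It satisfies $H(a+a')\le4H(a)+4H(a')$.

Index the points of $U$ by $i=(x,j)$, where $u_{x,j}$ is the $j$-th smallest mark in cell $x$. Any two configurations $U,U'$ then have the same index set. Put
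$$\delta_i=u_i-u_i',\qquad\rho(U,U')=\sum_iH(\delta_i).$$
Note that $\|\delta\|_2\le\sqrt\rho+\rho$.

We use Mecke's formula: for $F\ge0$,
$$\mathbb E\sum_iF(x_i,u_i,U)=\sum_x\nu(x)\int\mathbb EF\big(x,u,U\cup\{(x,u)\}\big)e^u\,du.$$

**Lemma 12.** *Let $\mathcal A$ be an event of positive probability and let $s>0$. With probability at least $1-e^{-s}/\Pr(\mathcal A)$, some $U'\in\mathcal A$ has $\rho(U,U')\le Cs$.*

*Proof.* Talagrand's inequality (Talagrand, 1991; Maurey, 1991) states that a sequence $\xi$ of i.i.d. symmetric exponential variables satisfies
$$\Pr\big(\xi\notin\mathcal A+C\sqrt s\,B_2+CsB_1\big)\le e^{-s}/\Pr(\mathcal A),$$
where $B_p$ is the unit ball of $\ell_p$. It passes from finite to countable products by approximating $\mathcal A$ from inside by compact sets. Taking absolute values gives the same statement for one-sided exponentials.

In cell $x$, the numbers $\tau_j=\nu(x)e^{u_{x,j}}$ are the arrival times of a unit-rate Poisson process. By Rényi's representation, the variables $\xi_{x,j}=j\log(\tau_{j+1}/\tau_j)$ are i.i.d. standard exponentials. Since $\tau_j/j\to1$, almost surely
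$$u_{x,j}=a_j-\log\nu(x)-\sum_{l\ge j}\frac{\xi_{x,l}-1}{l}$$
for deterministic numbers $a_j$.

The operator $v\mapsto(\sum_{l\ge j}v_l/l)_j$ has norm 1 on $\ell_1$. It has norm at most 2 on $\ell_2$, by the dual of Hardy's inequality. So Talagrand's inequality gives $U'\in\mathcal A$ with $\delta\in C\sqrt sB_2+CsB_1$, and hence $\rho\le Cs$. ∎

*Step 1: a strongly monotone equation.* Define
$$\gamma(u,v)=-\psi(u+v)+(v-|u|-1)_+-(v+|u|+1)_-.$$
This is a sum of three terms $\gamma_j(v+\alpha_j(u))$, where each $\gamma_j$ is nondecreasing and all $\gamma_j,\alpha_j$ are 1-Lipschitz. If $|u|\le1$, the slope of $\gamma$ in $v$ is at least 1 everywhere. Also $\gamma(u,v)=0$ when $u\ge|v|+3$, so the sums below have finitely many nonzero terms.

Let
$$F_U(g)=\sum_i\int_0^{g_i}\gamma(u_i,v)\,dv+\tfrac12\|g\|_0^2.$$
For a linear functional $b$, let $w$ be the unique minimizer of $F_U+b$. It solves
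$$\sum_i\gamma(u_i,w_i)g_i+\langle w,g\rangle_0+b(g)=0\qquad(g\in V).\tag{10}$$

In coordinates orthonormal for $\|\cdot\|_\nu$, evaluation at $x$ is a vector $\varphi(x)$. We have $|\varphi(x)|^2\le\ell$ on $\Omega$ and $\sum\nu\varphi\varphi^{\mathsf T}\preceq I$. Consider $\sum\varphi(x_i)\varphi(x_i)^{\mathsf T}$ over either range of marks in (6). Its summands have norm at most $\ell$, and its matrix variance is at most $C\ell$. The matrix Bernstein inequality (Tropp, 2012), applied to Poisson sums as limits of Bernoulli sums, shows that it is within $1/2$ of its mean with probability at least $1-2de^{-c/\ell}$. Since $\int_{-1}^1e^udu>1$, (6) holds with probability at least $1-4de^{-c/\ell}$.

Let $\mathcal F$ be the event that the first inequality in (6) holds with $1/4$ in place of $1/2$. On $\mathcal F$, the function $F_U$ is $\frac14$-strongly convex in $\|\cdot\|_\nu$.

*Step 2: exact centering.* Consider
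$$\Xi(b)=\mathbb E\Big[\mathbf 1_{\mathcal F}\sup_g\big(-b(g)-F_U(g)\big)\Big].$$
The gradient $\nabla F_U(0)$ has all moments. By strong convexity, $\Xi$ is therefore finite and differentiable, with gradient $-\mathbb E[\mathbf 1_{\mathcal F}w]$. It is coercive, because
$$\Xi(b)\ge\Pr(\mathcal F)\sup_{\|g\|_\nu\le1}|b(g)|-\mathbb E\sup_{\|g\|_\nu\le1}|F_U(g)|.$$
Choose $b$ to minimize $\Xi$. Then $\mathbb E[w\mid\mathcal F]=0$.

*Step 3: concentration.* Let $U'\in\mathcal F$, let $U$ be arbitrary, and put $w'=w(U')$ and $g=w-w'$. Let
$$D_{ij}=\gamma_j(w_i+\alpha_j(u_i))-\gamma_j(w_i'+\alpha_j(u_i')).$$
Subtracting the two equations (10) gives $\sum_{i,j}D_{ij}g_i+\|g\|_0^2=0$. Monotonicity and the Lipschitz bounds give $D_{ij}g_i\ge D_{ij}^2-|D_{ij}||\delta_i|$. Hence $\|D\|_2$ and $\|g\|_0$ are both at most $\sqrt3\|\delta\|_2$.

If $|u_i'|\le1$, then
$$|g_i|\le|\gamma(u_i',w_i)-\gamma(u_i',w_i')|\le\sum_j|D_{ij}|+3|\delta_i|.$$
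Since $U'\in\mathcal F$, we conclude that $\|w-w'\|_\nu\le C\|\delta\|_2$.

Let $\lambda$ be a linear functional with $|\lambda(g)|\le\|g\|_\nu$, and let $a$ be a median of $\lambda(w)$ given $\mathcal F$. Apply Lemma 12 to $\mathcal F\cap\{\lambda(w)\le a\}$ and to $\mathcal F\cap\{\lambda(w)\ge a\}$. This gives $\Pr(|\lambda(w)-a|>s)\le Ce^{-cs}$. Step 2 then forces $|a|\le C$, so
$$\Pr(|\lambda(w)|>s)\le Ce^{-cs}.$$
Summing second moments over an orthonormal basis gives $\mathbb E\|w\|_\nu^2\le Cd$. Taking $\lambda(g)=g(x)/\sqrt{\kappa(x)}$ gives the first bound in (3). These constants do not depend on $c_0$. We now fix $c_0$ so that the second bound in (3) holds.

*Step 4: the added terms in $\gamma$ are inactive.* Let $\mathcal G$ be the event that (5) and (6) hold. Under (5), the last two terms of $\gamma(u_i,w_i)$ vanish, so (10) becomes (4).

To bound $\Pr(\mathcal G^c)$, take $U\in\mathcal F$ and let $w^+$ be the solution after adding a point $(x,u)$. With $g=w^+-w$, strong convexity gives
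$$\frac{g(x)^2}{4\ell}\le\tfrac14\|g\|_\nu^2\le-\gamma(u,w^+(x))\,g(x).$$
If $w^+(x)\ge0$, then $\gamma\ge-6$, so $g(x)\le24\ell$. If $w^+(x)\le0$, then $\gamma\le0$, so $g(x)\ge0$. In both cases $|w(x)|\ge|w^+(x)|-1/2$.

A configuration satisfying (6) remains in $\mathcal F$ after any one point is deleted. By Mecke's formula and (3), the probability that (6) holds and (5) fails is therefore at most
$$Cn\int n^{-100(1/2+(u-4)_+)}e^u\,du\le Cn^{-49}.$$
Thus $\Pr(\mathcal G^c)\le n^{-40}$.

Finally, take an outcome in $\mathcal G$ with $\|w\|_\nu\le n$. By (5), only points with $u_i\le4$ contribute to (4). By (6) with $g=1$, there are at most $Cn$ of them. Hence $|b(g)|\le Cn\|g\|_\infty$. ∎

## C Proof of Proposition 8

We drop the index $t$, and write $z=h-f$ and $\Phi=\Phi(\Omega)$. By (2), $\|f\|_0^2\le n^{-6}$. The hidden points are independent of $h$. A hidden point with $u_i\le4$ must have $f_i<-9$.

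**A basic inequality.** Put $p_i=\psi(u_i+z_i)$ for observed points and $p_i=0$ for hidden points. Optimality in (7) gives
$$b(g)+\langle h,g\rangle_0=\sum_ip_ig_i+A\sum\nu\sigma g\qquad(g\in V),$$
where $0\le\sigma\le1$, with $\sigma=1$ on $\{h<-8\}$ and $\sigma=0$ on $\{h>-8\}$.

For any $U'\in\mathcal G$, put $w'=w(U')$, $p_i'=\psi(u_i'+w_i')$ and $g=z-w'$. Substituting (4) for $b(g)$ yields
$$\sum_i(p_i'-p_i)g_i+\tfrac12\|g\|_0^2\le A\sum\nu\sigma g+n^{-6}.\tag{11}$$
By (5), $p_i'=0$ if $u_i'>4$, and $|w_i'|\le1$ otherwise.

**A crude bound.** Let $N_o$ be the number of observed points. It is Poisson with mean at most $n$. From $J(h)\le J(0)$ we get $\|h\|_0^2\le C(n+N_o)\|h\|_\infty$. So (2) gives
$$(\mathbb E\|h\|_\infty^2)^{1/2}\le Cn^{11}.\tag{12}$$

### C.1 Decay of the Potential (Part 1)

On $\mathcal G$, use (11) with $U'=U$. We bound the terms $(p_i'-p_i)g_i$ from below.

- An observed point contributes at least 0, since $\psi$ is nonincreasing.
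- A hidden point contributes at least $-6(1-z_i)_+\mathbf 1\{u_i\le4\}$.
- Any point with $|u_i|\le1$, $f_i<-7$ and $h_i\ge-3$ contributes at least $(f_i+7)_-$. Indeed $z_i>4$, so $p_i=0$, while $p_i'\ge1$ and $g_i\ge-4-f_i$.

Let $Y=\sum_{|u_i|\le1}(f_i+7)_-\mathbf 1\{h_i\ge-3\}$. On $\mathcal G$ we obtain
$$Y\le6\sum_{\text{hidden},\,u_i\le4}(1-z_i)_++A\sum\nu\sigma(z+1)+A\sum\nu(|w|-1)_++n^{-6}.\tag{13}$$
Off $\mathcal G$, this can fail by at most $Y+An\|z\|_\infty$. By (12) and Cauchy–Schwarz, that costs at most $Cn^{-8}$ in expectation. By (3), the third term on the right has mean at most $Cn^{-99}$.

Given the observed points, the first term on the right has mean at most $A\sum_{f<-9}\nu(1-z)_+$. We claim that, pointwise,
$$\mathbf 1\{f<-9\}(1-z)_++\sigma(z+1)\le\mathbf 1\{h\le-8\}(f+7)_-.$$
If the first summand is positive, then $h<-8$ and $\sigma=1$, so the left side equals $2<(f+7)_-$. Otherwise, use that $\sigma>0$ implies $h\le-8$ and $z+1\le-7-f$.

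Put $\Phi'=\sum_{h\ge-3}\nu(f+7)_-$. Taking expectations in (13) gives
$$\mathbb EY\le A(\Phi-\mathbb E\Phi')+n^{-5}.$$

Adding a point in cell $x$ either leaves $J$ unchanged or adds to it a nonincreasing function of $h(x)$. The minimizer is unique, so this cannot decrease $h(x)$. Mecke's formula therefore gives $\mathbb EY\ge(e-e^{-1})\mathbb E\Phi'\ge\mathbb E\Phi'$. Since $\Phi(\Omega_{t+1})\le\Phi'$, Part 1 follows.

### C.2 The Discarded Mass (Part 2)

Work on $\mathcal G$ with $U'=U$. The convex function $v\mapsto\Psi(y_i+v)+p_i'v$ is minimized at $v=f_i+w_i$. Let $B_i(v)\ge0$ be its excess over that minimum.

Substitute (4) into $J(h)\le J(0)$. Using $\frac12\|h\|_0^2-\langle w,h\rangle_0\ge-\frac12\|w\|_0^2$, and $-h_i\le8+(h_i+8)_-$ at hidden points, we get
$$\sum_{\text{observed}}B_i(h_i)\le\sum_{\text{observed}}B_i(0)+\tfrac12\|w\|_0^2+48\,\#\{\text{hidden }i:u_i\le4\}+Y',\tag{14}$$
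where
$$Y'=6\sum_{\text{hidden},\,u_i\le4}(h_i+8)_--A\sum\nu(h+8)_-.$$
Independence of the hidden points gives $\mathbb EY'\le0$. Hence $\mathbb E[Y'\mathbf 1_{\mathcal G}]\le1$ by (12). By (8), the number of hidden points in (14) has mean at most $CdL^2$.

For observed points, we bound $B_i(0)$ in two cases.

- If $|f_i|\le1$, then $B_i(0)\le(f_i^2+w_i^2)\mathbf 1\{u_i\le4\}$. This holds because $\psi$ is 1-Lipschitz, and $u_i>4$ implies $y_i>3$.
- If $|f_i|>1$, then $B_i(0)\le\Psi(y_i)-p_i'(f_i+w_i)\le\Psi(y_i)+6(14-u_i)\mathbf 1\{u_i\le4\}$. Here we used $-f_i=y_i-u_i\le13-u_i$.

By (6), the terms involving $w$ total at most $C\|w\|_\nu^2$. Integrating the other terms against the intensity gives at most $Cm\sum(P+Q)\min\{f^2,1\}$. So the left side of (14), multiplied by $\mathbf 1_{\mathcal G}$, has mean at most $CdL^2$.

Let $N_1$ count the points with $|u_i|\le1$, $|f_i|\le1$ and $h_i<-3$. Each such point is observed, and satisfies $h_i\le f_i+w_i-1$ and $|u_i+w_i|\le2$. Since $\psi$ has slope $-1$ on $[-3,3]$, it has $B_i(h_i)\ge1/2$. Thus $\mathbb E[N_1\mathbf 1_{\mathcal G}]\le CdL^2$.

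The points with $|u_i|\le1$ and $|f_i|\le1$ are a Poisson number of i.i.d. draws from the normalized restriction of $\nu$ to $\{|f|\le1\}$. If this restriction has mass above $CL$, their number lies between that mass and $n$ with probability at least $1-n^{-5}$. Then (1), applied to the halfspace $\{h<-3\}$, gives
$$\nu\{h<-3,\ |f|\le1\}\le2N_1+CdL$$
with probability at least $1-2n^{-5}$. For smaller mass this bound is trivial. Take expectations and add $\nu\{|f|>1\}\le CdL^2$ to obtain Part 2.

### C.3 Stability

**Lemma 13.** *Let $U'\in\mathcal G$, $g=z-w'$ and $M=\max_\Omega|g|$. Suppose every hidden point with $u_i'\le4$ and $u_i+z_i<3$ satisfies $u_i\ge5-z_i/2$. Then*
$$H(M)\le C\ell\Big(\rho(U,U')+n^{-6}+\big(\textstyle\sum\nu\sigma g\big)_+\Big).$$

*Proof.* We show that every $i$ satisfies
$$(p_i'-p_i)g_i\ge\tfrac18H(g_i)\mathbf 1\{|u_i'|\le1\}-13H(\delta_i).\tag{15}$$

First suppose $p_i=\psi(u_i+z_i)$. Put $D=p_i'-p_i$ and $v=g_i+\delta_i$. Then $Dv\ge D^2$. Since $|D|\le6$, we also have $|D\delta_i|\le D^2/2+6H(\delta_i)$. Hence $Dg_i\ge Dv/2-6H(\delta_i)$. If $|u_i'|\le1$, then $|u_i'+w_i'|\le2$, and so
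$$Dv\ge H(v)\ge H(g_i)/4-H(\delta_i).$$
This gives (15).

Otherwise the point is hidden and $u_i+z_i<3$. If $u_i'>4$, then $p_i=p_i'=0$ and (15) is trivial. If $u_i'\le4$, the hypothesis gives $z_i<0$ and $\delta_i\ge1+|z_i|/2$. Then $|g_i|\le2\delta_i=2H(\delta_i)$, and (15) follows from $p_i'\le6$.

Finally, $g_i^2\le\max(1,M)H(g_i)$. Balance and (6) therefore give
$$H(M)=\frac{M^2}{\max(1,M)}\le2\ell\Big(\sum_{|u_i'|\le1}H(g_i)+\|g\|_0^2\Big).$$
Now sum (15) and apply (11). ∎

### C.4 Agreement with the Ideal Estimator (Part 3)

Suppose that $U\in\mathcal G$, that no hidden point has $u_i\le4$, and that
$$\Phi+\sum\nu(|w|-1)_+\le n^{-2}.$$
We have $\nu\{f<-9\}\le\Phi$. By Lemma 7 and Markov's inequality, these three conditions fail with probability at most $Cn^2\Phi+n^{-5}$.

When they hold, Lemma 13 applies with $U'=U$. Moreover,
$$\sigma g\le(-8-f-w)_+\le(f+7)_-+(|w|-1)_+.$$
Thus $H(M)\le C\ell n^{-2}\le n^{-2}$, and $M\le1/n$.

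### C.5 The Moment Bound (Part 4)

Condition on observed data for which $h$ passes. Consider the hidden region where $u+z<3$ and $u<5-z/2$. There $y>13$ and $y+h<3$, so $h<-10$. By Cauchy–Schwarz, the intensity of this region is at most
$$e^5\sum_{h<-10}\nu e^{(f-h)/2}\le e^5\Big(\sum\nu e^f\Big)^{1/2}n^{-1}\le e^5n^{-1/2}.$$
So the region is empty with conditional probability at least $1/2$.

When it is empty, Lemma 13 applies to **every** $U'\in\mathcal G$. Passing also gives $\sum\nu\sigma g\le M$. Since $\ell$ is small, we obtain $M\le1+C\ell\rho(U,U')$.

Fix $x\in\Omega$. Apply Lemma 12, unconditionally, to $\mathcal A=\mathcal G\cap\{w(x)\le1\}$, which has probability at least $1/2$. It follows that
$$\Pr\big(h\text{ passes},\ z(x)>2+C\ell s\big)\le2\Pr\big(h\text{ passes},\ z(x)>2+C\ell s,\ \text{the region is empty}\big)\le4e^{-s}.$$
Since $C\ell\le1/8$, integrating proves Part 4. ∎

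## D Proof of Theorem 3

**The fourth moment.** Let $R=\tilde P/P$, and condition on any pilot. On $\{\|f\|_\infty\le n\}$, Part 4 bounds the fourth moment of $R(x)$. On the complement, $R(x)\le e^{1+\|f\|_\infty}$, and Lemma 10 gives
$$\mathbb E\big[e^{4\|f\|_\infty}\mathbf 1\{\|f\|_\infty>n\}\big]\le3e^{-n}.$$
Hence, for every $x$,
$$\mathbb E[R(x)^4\mid\text{pilot}]\le C.\tag{16}$$

**Success is likely.** Suppose $\|f\|_\infty\le n$. Then $\Phi(\Omega_1)\le n^2$. By Part 1 and the choice of $T$, we have $\mathbb E\Phi(\Omega_t)\le Cn^{-5}$ for $t\in\{T-1,T\}$. So the conclusion of Part 3 holds in both rounds with probability at least $1-Cn^{-3}$.

On $\Omega_T$ we have $h_{T-1}\ge-3$. These two conclusions therefore imply $-h_T\le4+W$ on $\Omega_T$, where $W=|w_{T-1}|+|w_T|$. The sum in the passing test is then at most
$$m\sum_{x\in\Omega_T}Q(x)e^{4+W(x)}\mathbf 1\{W(x)\ge4\}.$$
By (3), this has mean at most $n^{-100}$. The sample budget is exceeded with probability at most $e^{-cn}$.

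Let $\mathcal S$ be the event that the pilot is accurate, $\|f\|_\infty\le n$, the conclusion of Part 3 holds in round $T$, $h_T$ passes, and the budget is met. We have shown that $\Pr(\mathcal S^c)\le Cn^{-3}$.

**The loss.** The divergence equals $\sum_xP(x)(R(x)-1)^2$. By (16) and Cauchy–Schwarz, $\mathcal S^c$ contributes at most $Cn^{-3/2}$ to its mean. On $\mathcal S$, we split the cells into three groups.

- Cells with $f>1$ contribute at most $CdL^2/m$, by (8) and (16).
- Cells outside $\Omega_T$ with $f\le1$ contribute at most $e\,\mathbb E[Q(\Omega_T^c)\mathbf 1_{\mathcal S}]$. By Lemmas 10 and 11 and Part 2, this is at most $C(dL^2+dL/\ell+TdL^2)/m\le CdL^3/m$.
- Cells in $\Omega_T$ with $f\le1$ have $P\le e\nu/m$ and $|R-1|\le e^{|w_T|+1/n}-1$. By (3), they contribute at most $(C/m)\,\mathbb E\sum\nu(\kappa+n^{-2})\le Cd/m$.

Since $m\ge cn/L$, the testing loss is at most $R_0:=CdL^4/n$.

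Averaging $\tilde P$ over its auxiliary randomness gives a deterministic estimator. Both bounds are preserved, by Jensen's inequality. For a fixed estimator on a finite set, the testing loss is lower semicontinuous in $P$, and $\mathbb E\tilde P(x)^4$ is continuous in $P$. Both bounds therefore extend to the closure of the model.

**General sample spaces.** Fix $P_0$ in the model and use densities relative to $P_0$. First consider finitely many members $P_0,\dots,P_K$ and a small $\eta>0$.

Choose a set $\mathcal X'$ on which their log-densities are bounded and which has probability at least $1-\eta$ under each of them. Partition it, up to a null set, into finitely many cells of positive mass on which each log-density varies by at most $\eta$. Evaluating $V$ at one point per cell gives a finite log-linear model of dimension at most $d$. Spread its members over the cells according to $P_0$. This model contains distributions $P_j'$ with $P_j'/P_j=1+O(\eta)$ on $\mathcal X'$.

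Use the finite estimator, spread in the same way, and return zero if any sample falls outside $\mathcal X'$. Its loss under each $P_j$ is at most $2(1+C\eta)^{n+1}R_0+Cn\eta$. For small $\eta$, this is at most $3R_0$.

Now regard estimators as nonnegative elements of $L^2(P_0^{\otimes(n+1)})$. For each $P$ in the model, those with loss at most $3R_0$ form a convex set. This set is closed by Fatou's lemma, and hence weakly closed. For $P=P_0$ it is also bounded, and hence weakly compact. We have just proved the finite intersection property, so one estimator belongs to all of these sets. ∎

## E Proof of Theorem 5 and Corollary 6

**Upper bound.** The functions of $x_S$, for $S\in\Delta$, span a space of dimension at most $N$. Adding a vanishing constant to each factor shows that $\mathcal P$ lies in the closure of the corresponding log-linear model. Apply Theorem 3.

**A regular family of patterns.** Write each alphabet as $\{0,\dots,q_v-1\}$. A *pattern* assigns nonzero symbols to the variables of some $S\in\Delta$. There are at least $2^{-r}N$ patterns.

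By averaging, there are a size $s\le r$ and a coloring of the variables with $s$ colors such that $N'\ge c_rN$ patterns have exactly one variable of each color. Write these patterns as sequences $a=(a_1,\dots,a_s)$ of variable–symbol pairs, ordered by color. Let $\pi$ be the uniform distribution on them.

By dyadic pigeonholing, there are numbers $\theta_1,\dots,\theta_s$ and a subfamily $\mathcal C$ of $\lambda N'$ patterns, with $\lambda\ge(1+\log_2N')^{-s}$, on which
$$\theta_j/2<\pi(a_j\mid a_1,\dots,a_{j-1})\le\theta_j\qquad(j\le s).$$
This has three consequences.

- We have $1/N'\le\prod_j\theta_j\le2^s/N'$.
- Within $\mathcal C$, each prefix of length $j-1$ has at most $2/\theta_j$ possible next entries.
- If a variable $v$ of color $j$ occurs in $\mathcal C$, then $(q_v-1)\theta_j<2$, because $\pi$ is symmetric in the nonzero symbols of $v$.

**The hard distribution.** Put $\beta_1=\min\{1,N'/n\}\theta_1/8$ and $\beta_j=\theta_j/8$ for $j\ge2$. Under $P_0$, the variables are independent. A variable of color $j$ that occurs in $\mathcal C$ takes each nonzero symbol with probability $\beta_j$. All other variables equal zero. Each pattern in $\mathcal C$ then has probability $p=\prod_j\beta_j$, and
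$$8^{-s}\min\{1/N',1/n\}\le p\le1/(4n).$$

For a pattern $a\in\mathcal C$ on $S$, take $v\in S$ as in Definition 4. Obtain $P_a$ from $P_0$ by resetting $X_v$ to zero whenever $a$ occurs. Then $P_a\in\mathcal P$, and $a$ has probability zero under $P_a$. The laws of $n$ samples from $P_a$ and from $P_0$ are within $1/4$ in total variation.

Suppose the estimator has finite divergence with probability at least $1/2$ under each member of $\mathcal P$. Any other estimator has infinite worst-case loss. Under $P_a$, the estimate vanishes on all cells matching $a$ with probability at least $1/2$. It therefore does so with probability at least $1/4$ under $P_0$.

**Second moment.** Draw an independent $X\sim P_0$. Let $Z_0$ count the patterns of $\mathcal C$ that $X$ matches. Let $Z\le Z_0$ count those on which the estimate vanishes. Then $\mathbb EZ_0=\lambda N'p$ and $\mathbb EZ\ge\mathbb EZ_0/4$.

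Fix $a\in\mathcal C$ and $I\subseteq[s]$. At most $\prod_{j\in I}2/\theta_j$ patterns of $\mathcal C$ differ from $a$ exactly in the positions $I$. Given that $a$ occurs, each of them occurs with probability at most $\prod_{j\in I}\beta_j$. Summing over $I$ gives $\mathbb EZ_0^2\le2^s\mathbb EZ_0$. Consequently,
$$\mathbb E\chi^2(P_0,\tilde P)\ge\Pr(\tilde P(X)=0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ_0^2}\ge c_r\lambda\min\{1,N/n\}.$$

**The special cases.** If $\Delta$ is a single set, give each of its variables its own color. If the alphabets are equal and $\Delta$ contains all $r$-subsets, take $s=r$ and color classes of nearly equal size. In both cases $N'\ge c_rN$ and $\pi$ is uniform on a product set, so we may take $\lambda=1$. This proves Theorem 5.

For Corollary 6, a known graph has $N\le kq^r$. For an unknown graph, $\Delta$ consists of all nonempty sets of size at most $r$, so $c_r(kq)^r\le N\le2(kq)^r$. ∎
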